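\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\MM{{\mathcal M}}
\def\LL{{\mathcal L}}
\def\FF{{\mathcal F}}
\def\eps{\varepsilon}
\def\one{{\mathbf 1}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newenvironment{proof}[1][] {\noindent {\bf Proof#1:} }{\hspace*{\fill}$\square$\medskip\par}

\title{On the second maximum of random assignment process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the order of the gap between the two largest values of the assignment process of an $n\times n$ matrix with i.i.d. entries. The entries are assumed to have a log-concave distribution function and a bounded density $f$ such that $f\circ g$ is regularly varying at zero, $g$ being the tail quantile function. The gap then has order $\big(\sum_{k=2}^n k^2f(g(1/k))^2\big)^{-1/2}$ in probability.

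For Pareto entries with tail index $\alpha$ there are two phase transitions. The gap has order $n^{1/\alpha-1/2}$ for $\alpha>2$, order $(\log n)^{-1/2}$ for $\alpha=2$, and order one for $\alpha<2$. The number of rows in which the two best assignments differ has order $\sqrt n$ for $\alpha>2$, has order $n^{1-1/\alpha}$ with probability bounded away from zero and one for $1<\alpha<2$, and is tight for $\alpha<1$.
\end{abstract}

\section{Introduction}

Take an $n\times n$ matrix $(X_{ij})$ of independent copies of a random variable $X$ with distribution function $F$ and density $f$. Its \textit{assignment process} is the family
\[
   S(\pi)=\sum_{i=1}^n X_{i\pi(i)},
\]
indexed by the permutations of $[n]=\{1,\dots,n\}$. Almost surely these sums are distinct. Let $\pi^*$ and $\pi^{**}$ give the largest and the second largest of them, and put
\[
  \MM_n=S(\pi^*),\qquad \Delta_n=S(\pi^*)-S(\pi^{**}),\qquad D_n=\#\{i:\pi^*(i)\ne\pi^{**}(i)\}.
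\]
We ask how the gap $\Delta_n$ and the distance $D_n$ depend on $n$ and on the law of $X$.
\medskip

Much is known about the optimal value itself. For the minimum with exponential or uniform entries, Aldous \cite{Aldous} established the $\zeta(2)$ limit, and Mordant \cite{Mordant} recently obtained a central limit theorem in the uniform case. Mordant and Segers \cite{MS} found the leading term of the Gaussian maximum and bounded the number of nearly maximal permutations. Lifshits and Tadevosian \cite{LT} treated general unbounded laws through the tail quantile function
\[
   g(p)=\inf\{r:\P(X\ge r)\le p\},\qquad 0<p<1.
\]
They proved that $\E\MM_n\sim n\,g(1/n)$ if $\E|X|<\infty$ and $g$ is unbounded and slowly varying at zero. Their proof uses the greedy method, whose gains are distributed as $M_n,\dots,M_1$, where $M_k$ is the maximum of $k$ copies of $X$. See \cite{Mosk} for rectangular matrices.

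Less is known about the gap, although it measures the stability of the optimum and enters the running time bound for belief propagation \cite{BSS}. The isolation lemma \cite{MVV,BV} gives $\P(\Delta_n\le x)\le Cn^2x$ when $f$ is bounded. Friedlander \cite{Fried} studies the related stability radius under Gaussian noise, where the scale $1/(n\sqrt{\log n})$ appears. Low excitations of random matchings have also been investigated by physicists \cite{HM,PPR}. We know of no published result giving the order of $\Delta_n$ for an unbounded law.
\medskip

We show that the gap, too, is described by the quantile function. Put
\[
  \theta_k=k\,f(g(1/k)),\qquad
  \sigma_n=\Big(\sum_{k=2}^n\theta_k^2\Big)^{1/2},\qquad
  \tau_n=\sum_{k=2}^n\theta_k,\qquad d_n=\frac{\tau_n}{\sigma_n}.
\]
The number $1/\theta_k$ is the classical scale of fluctuations of $M_k$, so each term corresponds to one step of the greedy method. We write $\xi_n\asymp_{\P}b_n$ if both $\xi_n/b_n$ and $b_n/\xi_n$ are tight.

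\begin{thm}\label{t:gap}
Suppose that

1) $\log F$ is concave and its density $f$, taken as the right derivative of $F$, is bounded;

2) $p\mapsto f(g(p))$ is regularly varying at zero, with some index $1+\gamma$.
\medskip

\noindent Then
\[
   \Delta_n\asymp_{\P}\Big(\sum_{k=2}^n\theta_k^2\Big)^{-1/2}.
\]
Moreover, $\P(\Delta_n\le x)\le Cx\sigma_n$ for all $x>0$ and $n\ge2$, where $C$ depends only on $F$.
\end{thm}

\begin{thm}\label{t:dist}
Under the same assumptions, the sequence $D_n/d_n$ is tight. In addition:

a) If $\sum_k\theta_k^2=\infty$, then $D_n\asymp_{\P}d_n$.

b) If $\sum_k\theta_k^2<\infty$ and $\gamma<1$, then $d_n\asymp n\theta_n\to\infty$, and for some $c>0$ and all large $n$,
\[
   \P(D_n=2)\ge c,\qquad \P(D_n\ge c\,d_n)\ge c.
\]

c) If $\gamma>1$, then the sequence $D_n$ is tight.
\end{thm}

Here $\gamma\ge-1$ is the extreme value index, so the theorems concern laws in all three domains of attraction of maxima. Assumption 1) holds for every log-concave density, for every bounded density that is non-increasing on its support interval, and for Fr\'echet laws. At $\gamma=1$ we determine the order of $\Delta_n$ but prove only the upper bound for $D_n$.

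For $\gamma<1/2$ the terms with $k\asymp n$ dominate, and $\Delta_n\asymp_{\P}1/(\theta_n\sqrt n)$, $D_n\asymp_{\P}\sqrt n$. For $\gamma>1/2$ the terms with bounded $k$ dominate. The gap then stays of order one, however fast the row maxima grow.
\medskip

Section \ref{s:tree} represents the process by dual variables and a weighted random spanning tree. Section \ref{s:dual} bounds the dual variables on all scales between $1$ and $n$; these bounds are what allows us to treat heavy tails. Section \ref{s:cycles} estimates the weight of the cycles obtained by adding an edge to the tree. The two theorems are proved in Sections \ref{s:gap} and \ref{s:dist}, and Section \ref{s:ex} lists examples.

\section{Relations between the process and a spanning tree}\label{s:tree}

Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $F$. Shifting $X$ changes neither $\Delta_n$ nor $D_n$, so we assume $F(0)=1/e$.

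The function $\Lambda=-\log F$ is convex and $h=f/F=-\Lambda'$ is non-increasing. Hence $h=\phi(\Lambda)$, where $\phi(t)=e^tf(g(1-e^{-t}))$ is non-decreasing and $\phi(0)=0$. By assumption 2) and Potter's bounds \cite[Theorem 1.5.6]{BGT}, for every $\eps>0$,
\begin{equation}\label{potter}
  c_\eps(t'/t)^{1+\gamma-\eps}\le \phi(t')/\phi(t)\le C_\eps(t'/t)^{1+\gamma+\eps},\qquad 0<t\le t'\le1 .
\end{equation}
The function $\theta(x)=x\phi(1/x)$, $x\ge1$, is regularly varying with index $-\gamma$, and $\theta(k)\asymp\theta_k$.

For $v\in\R^n$ and $a\ne b$ let $H(u)=\prod_jF(u+v_j)$ and
\begin{align}
  w_a&=n\int f(u+v_a)\prod_{j\ne a}F(u+v_j)\,du,\nonumber\\
  \kappa_{ab}&=n\int f(u+v_a)f(u+v_b)\prod_{j\ne a,b}F(u+v_j)\,du.\label{kappa}
\end{align}
Note that $\sum_aw_a=n$. We regard the $\kappa_{ab}$ as conductances on the set of columns. Put $\kappa_a=\sum_{b\ne a}\kappa_{ab}$ and $V=\sum_a\kappa_a$. Let $\LL$ be the Laplacian, with entries $\LL_{aa}=\kappa_a$ and $\LL_{ab}=-\kappa_{ab}$.

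The tree in the next statement is that of Caracciolo, Sicuro and Sportiello \cite[Theorems 3.5 and 3.8]{CSS}. Conditioning on an optimal basis is an old idea \cite{DFM}, and Mordant \cite[Section 2]{Mordant} uses a rooted form of the change of variables below for uniform entries.

\begin{prop}\label{p:tree}
Almost surely there are numbers $u_1,\dots,u_{n-1}$ and $v_1,\dots,v_n$ with the following properties. All $R_{ij}=u_i+v_j-X_{ij}$, $i<n$, are non-negative, every row contains exactly two zeros, and the corresponding pairs of columns are the edges of a spanning tree $T$ on $[n]$. The first $n-1$ rows determine $(u,v)$ up to shifts $(u+t,v-t)$. Furthermore:

(i) Given $v$, the probability of $T$ is proportional to $\prod_{ab\in T}\kappa_{ab}$. Given also the edges of all rows, the $u_i$ are independent, with densities proportional to the integrands in \eqref{kappa}.

(ii) Given all these data, the non-zero $R_{ij}$ are independent, and $R_{ij}>x$ has probability at most $\exp(-x\,h(u_i+v_j))$.

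(iii) The vector $(w_1,\dots,w_n)/n$ is uniform on the unit simplex.
\end{prop}

\begin{proof}
Maximize the total gain when each of the first $n-1$ rows ships $n$ units and each column receives $n-1$. The support of an optimal extreme plan is a bipartite forest. A component with $k$ rows and $l$ columns satisfies $kn=l(n-1)$, so the forest is a tree with $2n-2$ edges. Every row has degree at least two, hence exactly two. Linear programming duality provides $(u,v)$. An additional zero would make an alternating sum of entries vanish, which has probability zero.

Now take any $(u,v)$ with the stated properties and a column $j$. Assign each row to the endpoint of its edge that is farther from $j$. This uses only zeros of $R$, so it is the best assignment of the first $n-1$ rows avoiding $j$. Its value is
\begin{equation}\label{value}
   \textstyle\sum_iu_i+\sum_kv_k-v_j .
\end{equation}
This determines $v$ up to a shift, and then $u_i=\max_j(X_{ij}-v_j)$.

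Fix $v_n=0$ and the edges $a_ib_i$ of all rows. The linear map from $(u,v)$ to the $2n-2$ entries $X_{ia_i},X_{ib_i}$ has determinant $\pm1$, as one sees by removing leaves. The other entries are restricted only by $X_{ij}<u_i+v_j$. So the joint density of $(u,v)$ and these edges is
\[
  \prod_{i<n}\Big(f(u_i+v_{a_i})f(u_i+v_{b_i})\prod_{j\ne a_i,b_i}F(u_i+v_j)\Big).
\]
This gives (i), and also (ii), since $F(z-x)/F(z)\le e^{-xh(z)}$.

Let $p=w/n$. Since $f$ is bounded and integrable, $p$ is continuously differentiable in $v$, with derivative $-\LL/n$. By the matrix-tree theorem, the density of $v$ equals $(n-1)!\,|\det(\partial p_a/\partial v_b)_{a,b<n}|$. If this determinant is non-zero at $v$, then integrating $\LL$ along a segment gives $\langle p(v)-p(v'),v'-v\rangle>0$ for $v'\ne v$. Thus $p$ is injective where the density is positive, and $(p_a)_{a<n}$ has the constant density $(n-1)!$ on a subset of the simplex. The simplex has volume $1/(n-1)!$, which proves (iii).
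\end{proof}

The last row is independent of the others. By \eqref{value}, the column $r=\pi^*(n)$ maximizes $X_{nj}-v_j$, and $\pi^*$ assigns every edge of $T$ to its endpoint farther from $r$. Put $u_n=X_{nr}-v_r$ and define $R_{nj}\ge0$ as above. Then
\begin{equation}\label{loss}
   \MM_n-S(\pi)=\sum_{i=1}^nR_{i\pi(i)} .
\end{equation}
We write $[a,b]$ for the path of $T$ from $a$ to $b$, and $|[a,b]|$ for its number of vertices.

From now on the columns are numbered so that $v_1\le\dots\le v_n$. For $0<s<n$ define $u(s)$ by $nH(u(s))=s$, and call $nH(u_i)$ the \textit{mark} of the edge of row $i$. Let
\[
  \Lambda_j(s)=\Lambda(u(s)+v_j),\qquad h_j(s)=\phi(\Lambda_j(s)),\qquad \lambda(s)=\sum_jh_j(s).
\]
Both $\Lambda_j(s)$ and $h_j(s)$ are non-increasing in $j$ and in $s$; in particular, $h_j\le\lambda/j$. We have $\sum_j\Lambda_j(s)=\log(n/s)$ and $u'(s)=1/(s\lambda(s))$ almost everywhere. A substitution and an integration by parts give
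\begin{equation}\label{inmarks}
  \kappa_{ab}=\int_0^n\frac{h_ah_b}{\lambda}\,ds,\qquad
  w_j=\int_0^n\frac{h_j}{\lambda}\,ds=\int_0^n\Lambda_j(s)\,ds .
\end{equation}
The mark of an edge $ab$ has density proportional to $h_ah_b/\lambda$. Also, $\kappa_{ab}$ is non-increasing in each index, and $w_1\ge\dots\ge w_n\ge w_{n+1}:=0$.

We measure the irregularity of $w$ by one random variable. By Proposition \ref{p:tree}(iii), the numbers $j(w_j-w_{j+1})/n$ again form a uniform point of the simplex. So, with $E_k=\sum_{j\le k}j(w_j-w_{j+1})$, the ratios $E_k/n$, $k<n$, are the order statistics of $n-1$ uniform variables, and $E_n=n$. Let $K\ge2$ be the least integer such that $k/2\le E_k\le2k$ for all $K\le k\le n$. Binomial tail bounds yield
\begin{equation}\label{Ktail}
   \P(K>k)\le Ce^{-ck}.
\end{equation}
Summation by parts shows that, for $j\le k\le n+1$,
\begin{align}
  w_j-w_k&\le 2\log(k/j)+C+2K\one_{\{j\le K\}},\label{wup}\\
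  w_j-w_k&\ge \tfrac12\log(k/j)-C\qquad\text{if }j>K.\label{wlow}
\end{align}
Since $K\ge2$, a factor $K^C$ absorbs constant factors. By \eqref{Ktail}, its expectation is bounded uniformly in $n$.

\section{Bounds for the dual variables}\label{s:dual}

In this section and the next one $v$ is fixed, and $\E_v$ denotes conditional expectation given $v$.

\subsection{Upper bound}

\begin{prop}\label{p:up}
Let $K_j=K$ for $j\le K$ and $K_j=1$ otherwise. Then
\begin{equation}\label{U}
   \Lambda_j(s)\le CK_j\,\frac{1+|\log(s/j)|}{s\vee j}.
\end{equation}
In particular, for every $t\in(0,1)$,
\begin{equation}\label{Ut}
   \Lambda_j(s)\le C_tK\,s^{-t}j^{t-1}.
\end{equation}
\end{prop}

\begin{proof}
Put $\Lambda_j(n)=0$. For $j\le k$ the difference $\Lambda_j-\Lambda_k$ is non-negative and, by convexity of $\Lambda$, non-increasing. Its integral is $w_j-w_k$. Therefore
\begin{equation}\label{two}
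   \Lambda_j(s)-\Lambda_k(s)\le\frac{w_j-w_k}{s},\qquad\text{and also}\qquad
   -\Lambda_j'(s)=\frac{h_j}{s\lambda}\le\frac1{sj}.
\end{equation}
If $2j\le n$, then \eqref{two} and \eqref{wup} give $\Lambda_j(j)-\Lambda_{2j}(2j)\le CK_j/j$. If $2j>n$, then $\Lambda_j(j)\le j^{-1}\log(n/j)\le1/j$. Summing along $j,2j,4j,\dots$, we obtain $\Lambda_j(j)\le CK_j/j$.

For $s<j$, integrate the second inequality of \eqref{two} from $s$ to $j$. For $s>j$, use the first one with $k=\lfloor s\rfloor$, together with \eqref{wup} and $\Lambda_k(s)\le\Lambda_k(k)$.
\end{proof}

The bounds \eqref{potter} apply only when $\Lambda_a(s)\le1$, that is, when $s\ge s_a^*:=nH(-v_a)$. The remaining range contributes little. Indeed, \eqref{Ut} with $t=1/2$ and with small $t$ gives
\begin{equation}\label{sstar}
   s_1^*\le CK^2,\qquad s_a^*\le K^Ca^{-2-|\gamma|},
\end{equation}
while
\begin{equation}\label{sing}
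  n\sum_{b\ne a}\int_{-\infty}^{-v_a}f(u+v_b)\prod_{j\ne a,b}F(u+v_j)\,du
  =n\prod_{j\ne a}F(v_j-v_a)=e\,s_a^* .
\end{equation}
Since $f$ is bounded, the marks $s<s_a^*$ contribute at most $Cs_a^*$ to $\kappa_a$. With $h_a^\circ=h_a\one_{\{\Lambda_a\le1\}}$, we get
\begin{equation}\label{kup}
   \kappa_a\le\int_0^nh_a^\circ\,ds+Cs_a^* .
\end{equation}
By \eqref{U} and \eqref{potter},
\[
  h_j^\circ(s)\le K^C(1+|\log(s/j)|)^C\,\frac{\theta(s\vee j)}{s\vee j}.
\]
Integrating in $s$, or summing in $j$, we find that for $\gamma>0$
\begin{equation}\label{heavyup}
   \kappa_j\le K^C\theta(j),\qquad \lambda(s)\le K^C\theta(s)\quad(s\ge1\vee s_1^*).
\end{equation}

\subsection{Lower bound}

For heavy tails, \eqref{U} is sharp on the diagonal, down to bounded $j$.

\begin{prop}\label{p:low}
Let $\gamma>0$. There is $c_0>0$ such that, if $K\le n^{c_0}$, then
\[
   \Lambda_k(k)\ge K^{-C}/k,\qquad h_k(k)\ge K^{-C}\theta(k)/k,\qquad 1\le k\le c_0n .
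\]
\end{prop}

\begin{proof}
By \eqref{potter} it suffices to prove the first inequality. Put $\alpha=1/\gamma$. The inverse of $\Lambda$ has derivative $-1/\phi$. By Karamata's theorem, $\Lambda$ is regularly varying with index $-\alpha$, and for $t,y\ge1$,
\[
   y\,h(y)\asymp\Lambda(y),\qquad ct^{-2\alpha}\le\Lambda(ty)/\Lambda(y)\le Ct^{-\alpha/2}.
\]
Normalize $v_1=0$ and let
\[
  A(y)=nH(y),\qquad N(y)=\#\{j:v_j\le y\},\qquad w(y)=\int\Lambda(z+y)\,dA(z).
\]
Then $w(v_j)=w_j$, and so $w_{N(y)+1}\le w(y)\le w_{N(y)}$. We shall show that $A$ and $N$ are comparable to $1/\Lambda$. Each of them controls the growth of the other, through the identities
\begin{equation}\label{system}
\begin{split}
  \log A(y')-\log A(y)&=\int\big(\Lambda(y+z)-\Lambda(y'+z)\big)\,dN(z),\\
  w(y)-w(y')&=\int\big(\Lambda(y+z)-\Lambda(y'+z)\big)\,dA(z).
\end{split}
\end{equation}

Since $A/F$ is non-decreasing, every non-increasing $\varphi\ge0$ satisfies
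\begin{equation}\label{dom}
   \int_{z\le x}\varphi\,dA\le A(x)\,\E(\varphi(X)\mid X\le x).
\end{equation}
The variable $\Lambda(X)$ is standard exponential, and $\Lambda(-y/2)\ge cy$ by convexity. Splitting at $X=-y/2$ and using $A(0)=s_1^*$, we obtain
\begin{equation}\label{neg}
   \int_{z\le0}\Lambda(z+y)\,dA(z)\le CK^2\Lambda(y),\qquad y\ge1.
\end{equation}

\textit{Step 1: three inequalities.}
Let $(P,Q)$ stand for either $(A,N)$ or $(N,A)$, and put
\[
   \widehat P(y)=(P(y)+K)\Lambda(y),\qquad \Sigma_P(y)=\sum_{l\ge0}2^{-l}\widehat P(2^ly).
\]
Monotonicity of $P$ gives
\begin{equation}\label{mono}
  \widehat P(ty)\ge ct^{-2\alpha}\widehat P(y),\qquad t,y\ge1.
\end{equation}
Let $M$ be a large constant, chosen below, and define $y_1\ge1$ by $K^2\Lambda(y_1)=1/M$. For $y\ge y_1$, $B\ge2$ and $t\ge1$ we claim, with constants independent of $M$ and $B$, that
\begin{align}
  \widehat Q(y)&\le 1/M+C\widehat Q(2y)\exp(-c\widehat P(y)),\label{fast}\\
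  P(By)+K&\le C(P(y)+K)\exp(CB\,\Sigma_Q(y)),\label{slow}\\
  \widehat Q(ty)&\le C(1+\log t)\qquad\text{if }\widehat P(y)\ge2.\label{cross}
\end{align}
For $y'=2y$ and $z\le y$, the integrand in \eqref{system} is at least $c\Lambda(y)$. This proves \eqref{fast}; when $Q=N$, either $N(y)\le K$ or we apply \eqref{wup}.

For $y'=By$ and $z\ge0$, the integrand is at most $By\,h(y+z)$, whose integral against $dQ$ over $z\ge 0$ is at most $CB\,\Sigma_Q(y)$. This proves \eqref{slow}; when $P=N$, we also use \eqref{neg}, and \eqref{wlow} with $j=(N(y)\vee K)+1$.

In \eqref{cross} we have $P(y)\ge1/\Lambda(y)>K$, and may assume $Q(ty)>K$. Apply \eqref{U}, taking for $s$ and $j$ the values of $A$ and $N$ in the pair $P(y),Q(ty)$. Then $u(s)+v_j\le2ty$, so the number $q=Q(ty)\Lambda(ty)$ satisfies
\[
  q\le C\Big(1+\log^+\frac{Q(ty)}{P(y)}\Big)\le C(1+\log t+\log^+q).
\]
This proves \eqref{cross}.

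Now fix $B$ so large that \eqref{slow} implies, for $y\ge y_1$,
\begin{equation}\label{double}
   \Sigma_Q(y)\le1/B\quad\Longrightarrow\quad\widehat P(y)\ge2\widehat P(By).
\end{equation}

\textit{Step 2: $\widehat A$ and $\widehat N$ are bounded above.}
Suppose that $\widehat P(y)\ge M$ and $y\ge By_1$. By \eqref{mono}, \eqref{fast} and \eqref{cross},
\[
   \widehat Q(ty)\le1/M+C(1+\log t)\exp(-cMt^{-2\alpha}),\qquad t\ge1 .
\]
We can therefore fix $M$ so large that $\Sigma_Q(y/B)\le CB^{2\alpha}\Sigma_Q(y)\le1/B$. Then $\widehat P(y/B)\ge2\widehat P(y)$ by \eqref{double}. Iterating, we reach a point $y/B^i\in[y_1,By_1)$ at which $\widehat P\ge2^iM$.

On the other hand, $\widehat A(y),\widehat N(y)\le K^C$ for $y\in[y_1,By_1]$. Indeed, $1/\Lambda(y)\le CK^2$ there, and the bound for $A$ follows from \eqref{U} with $j=1$. If $\widehat N(y)\ge K$, then \eqref{cross} gives $\Sigma_A(y)\le C$ and $A(2y)\le CK^2$. Hence $A(y)\le CK^2e^{-cK}\le C$ by \eqref{system}. Using \eqref{dom}, we get
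\[
   w_1-w(y)\le A(y)(1+\Lambda(y))+\int_{z>y}y\,h(z)\,dA(z)\le C,
\]
and \eqref{wlow} gives $N(y)\le CK$.

Thus $2^i\le K^C$ in the iteration above. Consequently $\widehat A,\widehat N\le M$ on $[y_0,\infty)$, where $By_1\le y_0\le K^C$.

\textit{Step 3: $\widehat A$ and $\widehat N$ are bounded below.}
For $y\ge y_0$, Step 2 and \eqref{slow}, with $2$ in place of $B$, give $\widehat Q(2^ly)\le\min(M,C^l\widehat Q(y))$. By \eqref{double}, there is $\eta>0$ such that
\begin{equation}\label{double2}
   \widehat Q(y)\le\eta\quad\Longrightarrow\quad\widehat P(y)\ge2\widehat P(By),\qquad y\ge y_0 .
\end{equation}
Define $Y$ by $\Lambda(Y)=1/n$. If $c_0$ is small, $Y$ exceeds each power $K^C$ needed below. We have $A(Y)\ge n/e$, and $w(Y)\le C$ by \eqref{neg}. By \eqref{wlow}, both $\widehat A(Y)$ and $\widehat N(Y)$ are at least a positive constant.

Choose $i_0$ with $2^{i_0}\eta>M$, and then a small $\delta>0$. Suppose that $\widehat A$ or $\widehat N$ is below $\delta$ at a point of the grid $Y,Y/B,Y/B^2,\dots$ lying above $B^{i_0}y_0$. Let $y<Y$ be the largest such point, say $\widehat Q(y)<\delta$. Then $\widehat Q(y)<\widehat Q(By)$, so \eqref{double2}, with $P$ and $Q$ interchanged, forces $\widehat P(y)>\eta$. By \eqref{mono} and the choice of $\delta$, we have $\widehat Q(y/B^i)\le\eta$ for $i\le i_0$. Now \eqref{double2} gives $\widehat P(y/B^{i_0})>M$, contradicting Step 2.

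Hence $A(y),N(y)\ge\delta/(2\Lambda(y))$ at all grid points in $[K^C,Y]$. Given $k\le\delta n/2$, take the least of these points with $\delta/(2\Lambda(y))\ge k$. Then $u(k)\le y$ and $v_k\le y$, so $\Lambda_k(k)\ge\Lambda(2y)\ge K^{-C}/k$.
\end{proof}

Decrease $c_0$ if necessary. For $\gamma>0$ and $K\le n^{c_0}$, Proposition \ref{p:low} and \eqref{heavyup} give
\begin{equation}\label{block}
   \int_{k/2}^k\frac{h_ah_b}{\lambda}\,ds\ge K^{-C}\frac{\theta(k)}{k},\qquad a,b\le k,\quad CK^2\le k\le c_0n .
\end{equation}
Taking $k=b\vee\lceil CK^2\rceil$, we deduce
\begin{equation}\label{heavylow}
  \kappa_{ab}\ge K^{-C}\frac{\theta(b)}b\ \ (a<b),\qquad \kappa_b\ge K^{-C}\theta(b),\qquad V\ge K^{-C}\tau_n,
\end{equation}
for all $b\le c_0n$.

Let $\Pi_{ab}=\kappa_{ab}/\kappa_a$, $\Pi_{aa}=0$, be the transition matrix of the random walk on the columns. Denote its eigenvalues by $1=\nu_1>\nu_2\ge\dots\ge\nu_n$, and put $t_*=\max(1,(1-\nu_2)^{-1})$.

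\begin{prop}\label{p:gap}
If $0<\gamma<1$ and $K\le n^{c_0}$, then $t_*\le K^C$.
\end{prop}

\begin{proof}
For $\varphi\in\R^n$ let $\mathcal D=\sum_{a<b}\kappa_{ab}(\varphi_a-\varphi_b)^2$. It suffices to find $\mu$ with $\sum_a\kappa_a(\varphi_a-\mu)^2\le K^C\mathcal D$.

Let $m$ be the largest power of two not exceeding $c_0n$. For $2^l\le m$ let $\mu_l$ be the average of $\varphi$ over $[2^l]$, let $\mu$ be the last of these averages, and put
\[
   I_l=\sum_{a\le2^l}(\varphi_a-\mu_l)^2=2^{-l}\sum_{a<b\le2^l}(\varphi_a-\varphi_b)^2 .
\]
By \eqref{heavylow}, $\sum_l\theta(2^l)I_l\le K^C\mathcal D$. Also $2^l(\mu_{l-1}-\mu_l)^2\le2I_l$.

Since $\gamma<1$, the weights $z_l=2^l\theta(2^l)$ satisfy $z_l/z_{l'}\le C2^{-c(l'-l)}$ for $l\le l'$. Telescoping and Young's convolution inequality give
\[
  \sum_lz_l(\mu_l-\mu)^2\le C\sum_lz_l(\mu_{l-1}-\mu_l)^2\le K^C\mathcal D .
\]
With \eqref{heavyup}, this yields $\sum_{a\le m}\kappa_a(\varphi_a-\mu)^2\le K^C\mathcal D$. For $b>m$, monotonicity gives $\kappa_b\le(n/m)\sum_{a\le m}\kappa_{ab}$. Hence
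\[
  \sum_{b>m}\kappa_b(\varphi_b-\mu)^2\le C\mathcal D+C\sum_{a\le m}\kappa_a(\varphi_a-\mu)^2\le K^C\mathcal D .
\]
\end{proof}

\section{The weight of cycles}\label{s:cycles}

For a non-negative function $\Phi$ of a set of columns, let
\[
   U(\Phi)=\sum_{a\ne b}\kappa_{ab}\,\E_v\frac{\Phi([a,b])}{|[a,b]|}.
\]
We write $U$ when $\Phi=1$, and $U_\ell$ when $\Phi$ is the indicator that the set has at most $\ell$ elements.

Adding an oriented edge $ab$ to $T$ produces a connected graph with one oriented cycle, possibly of length two. Each such graph arises once for each edge of its cycle. For a fixed column $r$, exactly one of these choices has $b\in[a,r]$, namely the one in which $b$ is the vertex of the cycle closest to $r$. Therefore
\begin{equation}\label{cyc}
   U(\Phi)=\sum_\Gamma\kappa(\Gamma)\FF(\Gamma)\Phi(\Gamma)
   =\sum_{a\ne b}\kappa_{ab}\,\E_v\big(\Phi([a,b]);\,b\in[a,r]\big).
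\end{equation}
Here $\Gamma$ runs over oriented cycles, and $\kappa(\Gamma)$ is the product of the conductances along $\Gamma$. By the matrix-tree theorem, $\FF(\Gamma)=\det\LL_{\Gamma^c}/\det\LL_{\{r\}^c}$, where a set in the subscript denotes a principal submatrix. For an additive function $\omega(\Gamma)=\sum_{a\in\Gamma}\omega_a$, the same count gives
\begin{equation}\label{flux}
   U(\omega)=\sum_a\kappa_a\omega_a .
\end{equation}
The ratio $U/V$ is the looping rate of the loop-erased walk. Its expression through graphs with one cycle is well known, see \cite{LP,KW}.

\begin{prop}\label{p:cycles}
We have $V\le K^C\tau_n$ and $U\le K^C\sigma_n$. If $\gamma\le1/2$, then for some $\eta>0$,
\[
   U_{\delta d_n}\le K^C(1+\delta^\eta\sigma_n),\qquad0<\delta\le1 .
\]
\end{prop}

\begin{proof}
We begin with a general inequality. Suppose that
\[
  0\le\tilde h_b(s)\le\min\big(h_b(s),\rho(s)\omega_b\big),
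\]
where $\rho>0$ and $\omega\ge0$. Put $Y_a(s)=\sum_{b\in[a,r],\,b\ne a}\tilde h_b(s)$. Ordering the terms along the path, we see that
\[
   Y_a(s)^2\le2\rho(s)\sum_{b\in[a,r],\,b\ne a}h_b(s)\,\omega([a,b]).
\]
Since $\sum_ah_a/\lambda=1$, the Cauchy--Schwarz inequality and \eqref{inmarks}, \eqref{cyc}, \eqref{flux} give
\begin{equation}\label{CS}
   \int_0^n\sum_a\frac{h_a}{\lambda}\,\E_v Y_a\,ds\le\Big(2\int_0^n\rho\,ds\,\sum_b\kappa_b\omega_b\Big)^{1/2}.
\end{equation}
For $\tilde h=h$ the left side is $U$. By \eqref{sstar} and \eqref{sing}, taking $\tilde h=h^\circ$ instead decreases it by at most $K^C$.
\medskip

\textit{The case $\gamma>1/2$.} The bound for $V$ follows from \eqref{heavyup}. Choose $\eta>0$ with $3/2+2\eta<1+\gamma$, so that $\phi(t)\le Ct^{3/2+2\eta}$ on $(0,1]$. Applying \eqref{Ut} with two different exponents, we get
\[
   h_b^\circ(s)\le K^C\min(s^{-1-\eta},s^{-1/2})\,b^{-1/2-\eta}.
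\]
Now \eqref{CS} with $\omega_b=b^{-1/2-\eta}$ and \eqref{heavyup} give $U\le K^C$.
\medskip

\textit{The case $\gamma<1/2$.} Here $\sigma_n\asymp\sqrt n\,\theta(n)$, $\tau_n\asymp n\theta(n)$ and $d_n\asymp\sqrt n$. Choose $\eta\in(0,1/4)$ with $3/2-2\eta>1+\gamma$. By \eqref{Ut} and \eqref{potter}, $h_b^\circ(s)\le\rho(s)\omega_b$ with
\[
   \rho(s)=K^C\frac{\theta(n)}n\Big(\frac ns\Big)^{1-\eta},\qquad\omega_b=\Big(\frac nb\Big)^{1/2-\eta}.
\]
We have $\int\rho\le K^C\theta(n)$ and $\theta(n)n^{1/2-\eta}\ge c$. Hence \eqref{kup} and \eqref{sstar} give
\begin{equation}\label{lightup}
   \kappa_b\le K^C\theta(n)\,(n/b)^{1/2-\eta}.
\end{equation}
This proves the bound for $V$ and, by \eqref{CS}, the bound for $U$.

In the last expression in \eqref{cyc} for $U_\ell$, separate the columns $b\le\delta n$ and apply \eqref{CS} to them alone. The other columns have $\omega_b\le\delta^{-1/2}$, and only the first $\ell$ vertices of $[a,r]$ are counted. Thus
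\[
   U_\ell\le K^C\big(1+\theta(n)\sqrt n\,\delta^\eta+\theta(n)\,\ell\,\delta^{-1/2}\big).
\]
It remains to take $\ell=\delta d_n$.
\medskip

\textit{The case $\gamma=1/2$.} Again $V\le K^C\tau_n$ by \eqref{heavyup}. If $K>n^{c_0}$, then $U\le V\le K^C$, so assume $K\le n^{c_0}$.

For $0<q\le1$ put $\LL^q=\LL+q\,\mathrm{diag}(\kappa_a)$ and $G^q=(\LL^q)^{-1}$. Expand $\det\LL^q$ according to the cycle containing $a$, and use Jacobi's identity $\det G^q_\Gamma=\det\LL^q_{\Gamma^c}/\det\LL^q$. This gives
\begin{equation}\label{pop}
   \sum_{\Gamma\ni a}\kappa(\Gamma)\det G^q_\Gamma=(1+q)\kappa_aG^q_{aa}-1\le\frac{\kappa_a}{qV}+t_*(\Pi^2)_{aa}.
\end{equation}
The inequality follows from the spectral decomposition of $\Pi$: apply $(1-z)^{-1}=1+z+z^2/(1-z)$ to $z=\nu_i/(1+q)$ and use $\Pi_{aa}=0$. By monotonicity of the conductances, $(\Pi^2)_{aa}\le\max_b\Pi_{ba}\le2/a$.

The spectral decomposition also shows that, as quadratic forms,
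\[
   G^\eps\le(1+qt_*)G^q+\frac{\one\one^\top}{\eps V},\qquad\eps>0 .
\]
Since $\det\LL^\eps\sim\eps V\det\LL_{\{r\}^c}$, we have $\FF(\Gamma)=\lim_{\eps\to0}\eps V\det G^\eps_\Gamma$. The formula for the determinant of a rank one perturbation yields
\[
   \FF(\Gamma)\le(1+qt_*)^{|\Gamma|-1}\det G^q_\Gamma\;\one^\top(G^q_\Gamma)^{-1}\one .
\]
The matrix $(G^q_\Gamma)^{-1}$ is a Schur complement in $\LL^q$, so it is at most $\LL^q_\Gamma$. The last factor is therefore at most $2\sum_{a\in\Gamma}\kappa_a$. For $\ell\ge1$ choose $q=1/(\ell t_*)$. By \eqref{cyc} and \eqref{pop},
\[
   U_\ell\le2e\,t_*\Big(\frac\ell V\sum_a\kappa_a^2+2\sum_a\frac{\kappa_a}a\Big)\le K^C\Big(\frac{\ell\sigma_n^2}{\tau_n}+1\Big).
\]
The last step uses \eqref{heavyup}, \eqref{heavylow} and Proposition \ref{p:gap}. For $\ell<1$ we have $U_\ell=0$. Taking $\ell=\delta d_n$ proves the last claim of the proposition. Finally, $U\le U_{d_n}+V/d_n\le K^C\sigma_n$.
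\end{proof}

\section{The gap $\Delta_n$}\label{s:gap}

Theorem \ref{t:gap} follows from the two propositions of this section.

\subsection{Lower bound}

We use the idea of the isolation lemma \cite{MVV,BV}, but divide the contribution of each row by the number of rows that change with it.

\begin{prop}\label{p:iso}
For all $x>0$,
\[
   \P(\Delta_n\le x)\le Cx\sigma_n,\qquad \E(D_n;\,\Delta_n\le x)\le Cx\tau_n .
\]
If $\gamma\le1/2$ and $0<\delta\le1$, then also
\[
   \P(\Delta_n\le x,\ D_n\le\delta d_n)\le Cx(1+\delta^\eta\sigma_n).
\]
\end{prop}

\begin{proof}
For each row $i$, take the best permutation with $\pi(i)\ne\pi^*(i)$. Let $\Delta^{(i)}$ be its loss \eqref{loss} and $D^{(i)}$ the number of rows in which it differs from $\pi^*$. For exactly $D_n$ rows this permutation is $\pi^{**}$. Let $0\le\Phi(d)\le d$. By symmetry of the rows,
\[
   \E\big(\Phi(D_n);\Delta_n\le x\big)\le n\,\E\big(\Phi(D^{(n)})/D^{(n)};\,\Delta^{(n)}\le x\big).
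\]
Let $a$ and $b$ give the largest and the second largest value of $X_{nj}-v_j$. By \eqref{value}, $\Delta^{(n)}$ is the difference of these values, and $D^{(n)}=|[a,b]|$. Given $v$, the triple $(a,b,\Delta^{(n)})$ is independent of $T$. A given pair $a,b$ occurs together with $\Delta^{(n)}\le x$ with probability
\[
   \int\big(F(u+v_a+x)-F(u+v_a)\big)f(u+v_b)\prod_{j\ne a,b}F(u+v_j)\,du .
\]
For $z\ge0$ we have $F(z+x)-F(z)\le xh(z)\le e\,xf(z)$. So the part $u\ge-v_a$ of this integral is at most $e\,x\kappa_{ab}/n$. For $u<-v_a$ we bound the difference by $Cx$ and apply \eqref{sing} and \eqref{sstar}. Altogether,
\[
   \E\big(\Phi(D_n);\Delta_n\le x\big)\le x\,\E\big(e\,U(\Phi(|\cdot|))+K^C\big).
\]
Take $\Phi(d)=1$, $\Phi(d)=d$ and $\Phi(d)=\one_{\{d\le\delta d_n\}}$ in turn. The corresponding values of $U(\cdot)$ are $U$, $V$ and $U_{\delta d_n}$. Proposition \ref{p:cycles} and \eqref{Ktail} complete the proof.
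\end{proof}

\subsection{Upper bound}

Fix an integer $K_0$. We condition on a vector $v$ with $K\le K_0$ and on the last row. This determines $r$ and does not change the conditional law of the marked tree given $v$. Constants may now depend on $K_0$, the terms $o(1)$ are uniform in the conditioning, and $n$ is large.

Let the row $i$ be the $d$-th edge of the path $[y,r]$, where $d\ge2$. Give it the column $y$, and move each of the preceding $d-1$ rows to the other endpoint of its edge. We call this permutation the \textit{exchange at} $(i,y)$. It differs from $\pi^*$ in $d$ rows, and by \eqref{loss} its loss is $R_{iy}$.

To find many exchanges we use a stationary walk $(W_t)_{t\in\mathbb Z}$ with transition matrix $\Pi$, so that $\P(W_t=a)=\kappa_a/V$. Given the walk, a step from $W_{t-1}=a$ to $W_t=b$ receives an independent mark $s_t$ with density $h_ah_b/(\lambda\kappa_{ab})$. The marked walk is reversible. For each vertex other than $W_t$, take the last step out of it up to time $t$, and let $T_t$ consist of these marked edges. By the Markov chain tree theorem \cite{AT}, $T_t$ has the law of the marked tree $T$ and is independent of $W_t$.

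Say that there is a \textit{break} at time $t$ if $W_t$ lies on the path from $W_{t-1}$ to $r$ in $T_{t-1}$. If there is no break, the path from $W_t$ to $r$ in $T_t$ is the new edge followed by the previous path. By \eqref{cyc},
\begin{equation}\label{break}
   \P(\text{break at time }t)=U/V .
\end{equation}
We also need the standard bound
\begin{equation}\label{var}
   \mathrm{Var}\sum_{t=1}^L\varphi(W_{t-1},s_t,W_t)\le3t_*L\,\E\,\varphi(W_0,s_1,W_1)^2 .
\end{equation}
It follows from the Markov property, because $\sum_{t=1}^{L-1}(L-t)\Pi^{t-1}$ has norm at most $Lt_*$ on centered functions.

\begin{prop}\label{p:tight}
The sequence $\sigma_n\Delta_n$ is tight.
\end{prop}

\begin{proof}
By \eqref{Ktail}, it suffices to prove this under the above conditioning, for each $K_0$.
\medskip

\textit{Suppose first that $\sigma_n$ is bounded.} Then $\gamma\ge1/2$. For a large fixed $k$, count the edges of $T$ whose endpoints and mark are all at most $k$. We use two facts from \cite[Chapter 4]{LyP}: the probability of $ab\in T$ is $\kappa_{ab}$ times the effective resistance between $a$ and $b$, and distinct edges are negatively correlated. The resistance is at least $1/\kappa_b$. By \eqref{block} and \eqref{heavyup}, our count has mean at least $ck$, and its variance does not exceed its mean.

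So with probability at least $1-C/k$ there are two such rows $i,i'$. Interchanging their columns loses $R_{i\pi^*(i')}+R_{i'\pi^*(i)}$. By Proposition \ref{p:tree}(ii),
\[
   \P(\Delta_n>2x)\le C/k+2\exp(-xh_k(k)).
\]
Since $h_k(k)\ge c\theta(k)/k$, tightness follows.
\medskip

\textit{Suppose now that $\sigma_n\to\infty$.} Then $\gamma\le1/2$. Let $Z_y$ be the sum of $h_y(s)$ over the marks $s$ of all edges of $[y,r]$ except the first, and let $Z=\sum_yZ_y$. By Proposition \ref{p:tree}(ii), applied to all exchanges,
\begin{equation}\label{Z}
   \P(\Delta_n>x)\le\E\,e^{-xZ}.
\end{equation}
Fix $\eps>0$ and put $L=\lfloor\eps d_n\rfloor$. We shall find a set $J$ of columns with the following properties, all constants being independent of $\eps$.

(A) $V\asymp\tau_n$ and $\sum_{y\in J}\theta(y)^2\asymp\sigma_n^2$. For $y\in J$ we have $\kappa_y\asymp\theta(y)$ and $h_y(y)\ge c\theta(y)/y$.

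(B) Uniformly in $y\in J$, with probability $1-o(1)$ the walk started at $y$ has at least $cLy\theta(y)/V$ marks not exceeding $y$ among its steps $2,\dots,L$.

(C) Let $\psi(y)=\kappa_y\one_J(y)$ and $\Psi=L^{-1}\sum_{t=1}^L\psi(W_t)$. Then $\E\Psi^2\le C(\E\Psi)^2$ for large $n$.
\medskip

Let $\gamma<1/2$. By \eqref{wlow}, $w_j\ge1$ for $j=\lceil\beta_1n\rceil$ if $\beta_1>0$ is small. By \eqref{U}, $\int_0^{\beta n}\Lambda_j\,ds\le1/2$ for a small constant $\beta\in(0,\beta_1)$. Now \eqref{inmarks} gives $\Lambda_j(\beta n)\ge1/(2n)$, and hence $h_y(s)\ge c\theta(n)/n$ for all $y,s\le\beta n$.

Let $J$ consist of the columns in $[\beta n/2,\beta n]$. From a column $a\ge2$, the next mark has density $h_a(1-h_a/\lambda)/\kappa_a$, where $h_a/\lambda\le1/2$. In particular $\kappa_a\ge\frac12\int_0^nh_a\,ds$. Together with \eqref{lightup}, this proves (A), and also (C), since $\max\psi\le C\,\E\Psi$.

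As $h_a$ is non-increasing, a step from $a\ge2$ has a mark at most $\beta n/2$ with probability at least $\beta/4$. The walk is never at column $1$ twice in succession. Comparison with a binomial variable proves (B).

Let $\gamma=1/2$. Then $\sigma_n$ is slowly varying, and we take
\[
  J=\{y\le c_0n:\ \sigma_y^2\ge\sigma_n^2/2\}.
\]
Note that $\min J\to\infty$. Property (A) follows from \eqref{heavyup}, \eqref{heavylow} and Proposition \ref{p:low}. Since $t_*\le C$, $\max\psi\le C$ and $L\,\E\Psi\asymp\eps\sigma_n\to\infty$, inequality \eqref{var} proves (C).

For (B), start the walk at $y$ and make $1+\xi$ steps, where $\xi$ is an independent binomial variable with parameters $\lceil\log^2n\rceil$ and $1/2$. The resulting position is within $o(1)$ of stationarity in total variation, because $t_*\le C$ and $\kappa_y/V\ge n^{-C}$. As $L=n^{1/2+o(1)}$, at least $L/2$ steps remain. By \eqref{block}, a stationary mark is at most $y$ with probability at least $cy\theta(y)/V$. Uniformly in $y\in J$,
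\[
   Ly\theta(y)/V\ge c\eps\,y\theta(y)/\sigma_y\to\infty .
\]
So (B) follows from \eqref{var} and Chebyshev's inequality.
\medskip

We now use these properties. Let $\mathcal B$ be the event that there is a break in $(-L,0]$, and $\mathcal B'$ the same event for $(-L,L]$. By \eqref{break}, (A) and Proposition \ref{p:cycles}, $\P(\mathcal B')\le C\eps$. Stationarity, the Cauchy--Schwarz inequality and (C) give
\[
   \E(\psi(W_0);\mathcal B)\le\E(\Psi;\mathcal B')\le C\sqrt\eps\,\E\Psi ,
\]
that is,
\[
   \sum_{y\in J}\kappa_y^2\,\P(\mathcal B\mid W_0=y)\le C\sqrt\eps\sum_{y\in J}\kappa_y^2 .
\]
Outside $\mathcal B$, the path from $W_0$ to $r$ in $T_0$ begins with the marks $s_0,s_{-1},\dots,s_{1-L}$. Given $W_0=y$, these are the marks of a walk started at $y$, and $T_0$ has the law of $T$. By (A) and (B),
\[
   \P\big(Z_y<c\eps\kappa_y^2/\sigma_n\big)\le\P(\mathcal B\mid W_0=y)+o(1),\qquad y\in J.
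\]
By Markov's inequality, with probability at least $1-C\sqrt\eps-o(1)$ the columns with $Z_y\ge c\eps\kappa_y^2/\sigma_n$ carry at least half of $\sum_{y\in J}\kappa_y^2$. In that case $Z\ge c\eps\sigma_n$. Now \eqref{Z} gives
\[
   \P(\sigma_n\Delta_n>x)\le C\sqrt\eps+e^{-c\eps x}+o(1),
\]
and it remains to take $\eps$ small and then $x$ large.
\end{proof}

\section{The distance $D_n$}\label{s:dist}

\begin{proof}[ of Theorem \ref{t:dist}]
By Proposition \ref{p:iso}, for all $x,t>0$,
\[
   \P(D_n>td_n)\le\P(\sigma_n\Delta_n>x)+Cx/t .
\]
Proposition \ref{p:tight} shows that $D_n/d_n$ is tight. This includes c), since $d_n$ is bounded for $\gamma>1$.

In case a) we have $\gamma\le1/2$ and $\sigma_n\to\infty$. The claim follows in the same way from
\[
   \P(D_n\le\delta d_n)\le\P(\sigma_n\Delta_n>x)+Cx(\sigma_n^{-1}+\delta^\eta).
\]

In case b) we have $1/2\le\gamma<1$, and $d_n\asymp\tau_n\asymp n\theta_n$ by Karamata's theorem. Choose $K_0$ with $\P(K\le K_0)\ge1/2$ for all $n$, and condition as in the previous section. Then $U\le C$, $V\asymp\tau_n$ and $t_*\le C$. Put $L=\lfloor\eps\tau_n\rfloor$. By \eqref{break}, we can fix $\eps>0$ so that a break occurs in $(0,4L]$ with probability at most $1/4$.

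Let $k$ be a large integer. Call the step $t$ \textit{low} if $s_t\le k$ and $k/2<W_t\le k$. By \eqref{block}, the mean number of low steps among $L$ consecutive ones is at least $c\eps k\theta(k)$, which tends to infinity with $k$. By \eqref{var}, the variance is at most a constant times the mean. By \eqref{block} and \eqref{heavyup}, after each low step the walk moves to a column at most $k$ with conditional probability at least $c$, where $c$ does not depend on $k$.

We can therefore fix $k$ so that, with probability at least $3/4$, there is a low step in $(0,L]$ and also a low step $t-1\in(2L,3L]$ with $W_t\le k$. If, in addition, there is no break in $(0,4L]$, then $T_t$ has the following property.
\smallskip

$\mathcal E$: for some $y\le k$, the second edge of $[y,r]$ has a mark at most $k$, and so does an edge of this path beyond the $L$-th one.
\smallskip

\noindent Since $T_t$ and $W_t$ are independent,
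\[
   \frac12\le\sum_{t=1}^{4L}\P(W_t\le k,\ T_t\in\mathcal E)=\frac{4L}V\sum_{j\le k}\kappa_j\;\P(T\in\mathcal E).
\]
The coefficient on the right is bounded in $n$. Removing the conditioning, we see that the event $\mathcal E'=\{K\le K_0,\ T\in\mathcal E\}$ has probability at least some $c_1>0$ for all large $n$.

By Proposition \ref{p:iso}, we can fix $x>0$ with $\P(\Delta_n\le x)\le c_1/2$. On $\mathcal E'$ select, by a fixed rule, a column $y$ as in $\mathcal E$ and the row $i$ of one of the two edges described there. Let $\Delta'\ge\Delta_n$ be the least loss of a permutation $\pi\ne\pi^*$ with $\pi(i)\ne y$. Given the dual variables, the edges of all rows and the last row, $\Delta'$ and $R_{iy}$ are independent. By Propositions \ref{p:tree}(ii) and \ref{p:low},
\[
   \P(\mathcal E',\ R_{iy}\le x<\Delta')\ge\frac{c_1}2\big(1-e^{-cx\theta(k)/k}\big)>0 .
\]
Every permutation with $\pi(i)=y$ loses at least $R_{iy}$. So on this event $\pi^{**}$ is the exchange at $(i,y)$. Choosing the second edge gives $D_n=2$, and choosing the distant edge gives $D_n>L$. This proves b).
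\end{proof}

\section{Examples}\label{s:ex}

The table gives the orders that follow from Theorems \ref{t:gap} and \ref{t:dist}. The Pareto law has $\P(X>x)=x^{-\alpha}$ for $x\ge1$. Its lines are equally valid for the Fr\'echet law $F(x)=\exp(-x^{-\alpha})$, $x>0$.

\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Law of $X$ & $\theta_k$ & $\Delta_n$ & $D_n$\\
\hline
$U[0,1]$, $-\mathrm{Exp}(1)$ & $k$ & $n^{-3/2}$ & $\sqrt n$\\
$\mathcal N(0,1)$ & $\sqrt{\log k}$ & $(n\log n)^{-1/2}$ & $\sqrt n$\\
$\mathrm{Exp}(1)$, Gumbel, Laplace & $1$ & $n^{-1/2}$ & $\sqrt n$\\
Pareto, $\alpha>2$ & $k^{-1/\alpha}$ & $n^{1/\alpha-1/2}$ & $\sqrt n$\\
Pareto, $\alpha=2$ & $k^{-1/2}$ & $(\log n)^{-1/2}$ & $\sqrt{n/\log n}$\\
Pareto, $1<\alpha<2$ & $k^{-1/\alpha}$ & $1$ & $1$ and $n^{1-1/\alpha}$\\
Pareto, $\alpha=1$ & $k^{-1}$ & $1$ & at most $\log n$\\
Pareto, $\alpha<1$ & $k^{-1/\alpha}$ & $1$ & $1$\\
\hline
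\end{tabular}
\end{center}

For $1<\alpha<2$, each of the two orders of $D_n$ occurs with probability bounded away from zero, and $D_n/n^{1-1/\alpha}$ is tight. For $\alpha=1$ the entry for $D_n$ is only an upper bound in probability.

\end{document}
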